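\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dC}{d_{\mathrm{Cay}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\id}{\mathrm{id}}

\title{From Coupling to Entropy:\\ Optimal Mixing of a No-U-Turn Sampler for Permutations}
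\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shiftable kernel of Bou-Rabee and Wang, an orbit-based sampler for distributions $\pi\propto e^{-\beta E}$ on the symmetric group $S_n$. For an energy $E$ that is $L_E$-Lipschitz in the Cayley distance, they proved mixing in $O(n^2\log n)$ steps when $\beta L_E\le cn^{-3}$. With the same Lipschitz hypothesis and the same class of direction laws, we prove mixing in $O(n\log n)$ steps when $\beta L_E\le c\sqrt{(\log\log n)/n}$. Both the mixing time and the temperature window are optimal up to constant factors. More generally, for $\beta L_E\le1$ the worst-case mixing time has order $n\log n+n\exp\bigl(\Theta(n\beta^2L_E^2)\bigr)$. The main step compares the entropy dissipated by one orbit update with the entropy stored in a large random block of positions. We also prove cutoff at time $n\log n$ for the Barker transposition chain in the new window.
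\end{abstract}

\section{Introduction}

The No-U-Turn Sampler \cite{HG} and the No-Underrun Sampler (NURS) \cite{BCLO} select the next state of a Markov chain from a trajectory whose length adapts to the target. Bou-Rabee and Wang \cite{BW} carried this construction to the symmetric group, where a trajectory is a segment of the orbit $\{\sigma\eta^r:r\in\mathbb Z\}$ of the current state $\sigma$ under a random direction $\eta\in S_n$. Their targets are
\begin{equation}\label{eq:target}
\pi(\sigma)\propto w(\sigma):=e^{-\beta E(\sigma)},\qquad \sigma\in S_n .
\end{equation}
Taking $E(\sigma)=d(\sigma,\id)$ for a permutation distance $d$ gives a Mallows model.

Their mixing theorem concerns the \emph{shiftable kernel}. Its direction is a uniform transposition multiplied by a disjoint permutation of odd order, and it resamples from the whole orbit. The only hypothesis on the energy is
\begin{equation}\label{eq:lip}
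|E(\sigma)-E(\sigma')|\le L_E\,\dC(\sigma,\sigma')\qquad\text{for all }\sigma,\sigma'\in S_n,
\end{equation}
where the Cayley distance $\dC$ counts transpositions. This paper determines how fast shiftable kernels mix under \eqref{eq:lip}, and at which temperatures. The answer is expressed through
\[
\lambda:=\beta L_E,\qquad \theta:=\lambda\sqrt n .
\]
Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{Background and Motivation}

\paragraph{The shift coupling.}
Theorem~4.4 of \cite{BW} uses path coupling to obtain $\tmix(\varepsilon)=O(n^2\log(n/\varepsilon))$ for $\lambda\le cn^{-3}$. For the Barker chain, whose directions are bare transpositions, the range is $\lambda\le cn^{-2}$ \cite[Remarks~4.5 and~4.6]{BW}. The factor $n^2$ arises because the coupling waits for the one transposition that separates two neighboring states. We know of no later improvement for this class of kernels.

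\paragraph{Random transpositions and particular Mallows models.}
At $\beta=0$ the Barker chain is the half-lazy version of the random transposition shuffle of Diaconis and Shahshahani \cite{DS}. Saloff-Coste and Z\'u\~niga \cite{SZ} gave the $L^2$ estimate that we use for it. At $\beta>0$, Metropolis chains have been analyzed algebraically for the Cayley distance \cite{DH,Jiang} and the Kendall distance \cite{DR}. Zhong \cite{Zhong} analyzed hit-and-run chains for the $L^1$ and $L^2$ distances. These results reach $\lambda$ of order one, but they concern other chains and use the specific form of the energy. We will see that \eqref{eq:lip} alone does not give rapid mixing at such temperatures.

\paragraph{Entropy methods for shuffles.}
Continuous-time random transpositions dissipate relative entropy at a rate of order $1/n$ \cite{GQ,Goel}. If the updated pair is revealed, the worst-case rate is only $\log2/\log n!$. This is the case of blocks of size two in the block factorization theorem of Bristiel and Caputo \cite{BC}, and the discrepancy is discussed in \cite[Example~24]{CCGP}. Comparing each orbit update with the transposition update that it contains therefore loses a factor $\log n$. Morris \cite{Morris} developed a card-by-card entropy method for shuffles containing fair swaps, which also has a logarithmic loss. We too examine one position at a time, but we use the randomness of the second endpoint of the transposition to avoid the loss.

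\paragraph{Perturbation of the target.}
Stability of functional inequalities under a change of measure goes back to Holley and Stroock \cite{HS} for bounded perturbations. Aida and Shigekawa \cite{AS} treated unbounded perturbations of diffusions by combining a defective entropy inequality with a spectral gap. We follow this general plan. Najmias and Tetali \cite{NT} recently used a defective entropy inequality, a truncation and a spectral gap to obtain optimal mixing for transpositions on Dyck paths. Lemma~\ref{lem:assembly} is a version of that passage to total variation.

\subsection{Main Results}

\noindent\textbf{Mixing time for all shiftable directions.}
Theorem~\ref{thm:main} states that every shiftable kernel, at every temperature, satisfies
\[
\tmix(\varepsilon)\le Cn\Bigl[\log n+e^{\theta^2+8\theta}\log(2/\varepsilon)\Bigr].
\]
If $\theta^2\le(1-\delta)\log\log n$ for a fixed $\delta>0$, then $(4+o(1))\,n\log n$ steps suffice. Relative to \cite[Theorem~4.4]{BW}, the time bound is smaller by a factor of order $n$, and the admissible inverse temperature is larger by a factor of order $n^{5/2}\sqrt{\log\log n}$. Corollary~\ref{cor:nurs} transfers the displayed bound to NURS with its stopping rules in force, provided the tuning parameters allow a full orbit to be explored.

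\medskip
\noindent\textbf{Optimality.}
Let $t^*(n,\theta)$ be the supremum of $\tmix(1/4)$ over all shiftable kernels and all targets with $\beta L_E\le\theta/\sqrt n$. Corollary~\ref{cor:worst} shows that
\begin{equation}\label{eq:worst}
c\,n\bigl(\log n+e^{c\theta^2}\bigr)\le t^*(n,\theta)\le C\,n\bigl(\log n+e^{2\theta^2}\bigr),\qquad 0\le\theta\le\sqrt n .
\end{equation}
Thus the guarantee $O(n\log n)$ ends at $\beta L_E\asymp\sqrt{(\log\log n)/n}$. A polynomial guarantee holds if and only if $\beta L_E=O(\sqrt{(\log n)/n})$. The slow examples are Mallows models for right-invariant metrics.

\medskip
\noindent\textbf{Cutoff for Barker transpositions.}
When $\theta^2\le(1-\delta)\log\log n$, the Barker chain has total-variation cutoff at $n\log n$ for every energy satisfying \eqref{eq:lip} (Theorem~\ref{thm:cutoff}).

\subsection{Structure of the Paper}
Section~\ref{sec:kernel} defines the kernel and fixes notation. Section~\ref{sec:mixing} proves the upper bound. Section~\ref{sec:sharp} contains the lower bounds and the cutoff theorem. Section~\ref{sec:beyond} lists open questions.

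\section{The Shiftable Kernel}\label{sec:kernel}

Let $n\ge2$ and $\beta\ge0$, and assume \eqref{eq:lip} from now on. Products of permutations are compositions, and we call $\sigma(i)$ the \emph{label} at \emph{position} $i\in[n]$. The uniform distribution on $S_n$ is denoted by $\mu$. The Cayley distance is invariant under both left and right multiplication, and
\begin{equation}\label{eq:ratio}
w(\sigma)\le e^{\lambda\,\dC(\sigma,\sigma')}\,w(\sigma').
\end{equation}

\begin{definition}[Shiftable kernel {\cite[Definitions~4.2 and~4.3]{BW}}]
Write $\tau_{ij}=(i\,j)$. Let $\Omega_{ij}$ be the set of products $\tau_{ij}h$ in which $h$ fixes $i$ and $j$ and has odd order. For each unordered pair fix an arbitrary probability law $q_{ij}$ on $\Omega_{ij}$. Draw $\{I,J\}$ uniformly, and then draw $\eta\sim q_{IJ}$. The \emph{shiftable kernel} is $K=\EE[P_\eta]$, where
\[
P_\eta(\sigma,\sigma\zeta)=\frac{w(\sigma\zeta)}{W_\eta(\sigma)}\quad(\zeta\in\langle\eta\rangle),
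\qquad
W_\eta(\sigma)=\sum_{\zeta\in\langle\eta\rangle}w(\sigma\zeta).
\]
The \emph{Barker chain} is the case $q_{ij}=\delta_{\tau_{ij}}$.
\end{definition}

The permutations $h$ and $\tau_{ij}$ commute and have coprime orders, so
\begin{equation}\label{eq:split}
\langle\tau_{ij}h\rangle=\langle h\rangle\times\langle\tau_{ij}\rangle .
\end{equation}
The operator $P_\eta$ is conditional expectation under $\pi$ given the coset $\sigma\langle\eta\rangle$. Hence $K$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Put $\calE_K(F)=\langle F,F-KF\rangle_\pi$ and
\[
\trel=\sup_{F\text{ nonconstant}}\frac{\Var_\pi F}{\calE_K(F)},\qquad
\tmix(\varepsilon)=\min\Bigl\{t:\max_\sigma\|K^t(\sigma,\cdot)-\pi\|_{\TV}\le\varepsilon\Bigr\}.
\]

\paragraph{Entropy.}
The function $\varphi(u,v)=u\log(u/v)-u+v$ is nonnegative and jointly convex. For a probability measure $m$ and $f\ge0$,
\begin{equation}\label{eq:entmin}
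\Ent_mf:=m[f\log f]-m[f]\log m[f]=\inf_{z>0}m[\varphi(f,z)].
\end{equation}
Relative entropy is $\KL(\nu\|m)=\Ent_m(d\nu/dm)$. It satisfies the variational inequality
\begin{equation}\label{eq:DV}
\nu[F]\le\KL(\nu\|m)+\log m[e^F].
\end{equation}
A \emph{density} is a function $f\ge0$ with $\pi[f]=1$. One step of the chain sends $f$ to $Kf$ and dissipates the entropy
\[
\Delta(f):=\Ent_\pi f-\Ent_\pi Kf\ge0 .
\]

\paragraph{Blocks and cells.}
For $B\subseteq[n]$, let $\Gamma_B$ be the subgroup fixing every position outside $B$. A \emph{$B$-cell} is a coset $\calC=\sigma\Gamma_B$, that is, the set of permutations agreeing with $\sigma$ outside $B$. Its Cayley diameter is $|B|-1$. We write $m_\calC$ for $m$ conditioned on $\calC$. With $B$ a uniform $k$-subset of $[n]$, and with sums over the $B$-cells, define
\begin{equation}\label{eq:Hk}
\calH_k(\nu\|m):=\EE_B\sum_\calC\nu(\calC)\KL(\nu_\calC\|m_\calC)
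=\EE_B\sum_\calC m(\calC)\Ent_{m_\calC}\Bigl(\frac{d\nu}{dm}\Bigr).
\end{equation}

\section{Mixing Time Analysis}\label{sec:mixing}

The argument has two stages. An entropy inequality brings the relative entropy down to $O(1+\theta^2)$ in $O(n\log n)$ steps. A spectral gap estimate then removes what remains.

\subsection{Block Factorization Theorem}

We use the following result on the uniform measure.

\begin{theorem}[Bristiel--Caputo {\cite[Theorem~1.9]{BC}}]\label{thm:BC}
For $2\le k\le n$ and every probability measure $\nu$ on $S_n$,
\[
\KL(\nu\|\mu)\le\frac{\log n!}{\log k!}\,\calH_k(\nu\|\mu).
\]
\end{theorem}

Set $\kappa_k=k\log n!/\log k!$. Since $(\log k!)/k$ is increasing and $k!\ge k^{k/2}$,
\begin{equation}\label{eq:kappa}
n\le\kappa_k\le\frac{2n\log n}{\log k}.
\end{equation}

\subsection{Mixing Result}

\begin{theorem}[Mixing time for every shiftable kernel]\label{thm:main}
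Let $K$ be a shiftable kernel for the target \eqref{eq:target}. Assume \eqref{eq:lip} and put $\theta=\beta L_E\sqrt n$. Then, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:main}
\tmix(\varepsilon)\le Cn\Bigl[\log n+e^{\theta^2+8\theta}\log(2/\varepsilon)\Bigr].
\end{equation}
If $\delta,\varepsilon\in(0,1)$ are fixed and $\theta^2\le(1-\delta)\log\log n$, then
\begin{equation}\label{eq:four}
\tmix(\varepsilon)\le(4+o(1))\,n\log n
\end{equation}
as $n\to\infty$, uniformly in the energy and the direction laws.
\end{theorem}

\begin{proof}
We combine three results proved below. Theorem~\ref{thm:gap} gives $\trel\le T:=8ne^{\theta^2+7\theta}$. As $K$ has nonnegative spectrum, $\Var_\pi(KF)\le e^{-2/T}\Var_\pi F$ for all $F$. Theorem~\ref{thm:defective} supplies constants $A\ge1$ and $D\ge0$ such that
\begin{equation}\label{eq:AD}
\Ent_\pi f\le A\,\Delta(f)+D\qquad\text{for every density }f.
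\end{equation}
By \eqref{eq:ratio}, every density has entropy at most $H_0:=\log n!+\lambda n$. For any such $A$ and $D$, Lemma~\ref{lem:assembly} therefore yields
\begin{equation}\label{eq:assembled}
\tmix(\varepsilon)\le A\log(2+H_0)+C\bigl(A+(D+1)T\bigr)\log(2/\varepsilon).
\end{equation}

Suppose first that $\theta\le n^{1/4}$. Apply Theorem~\ref{thm:defective} with $k=\lceil n^{1/4}\rceil$ and $\gamma=1$. Then $\lambda(k-1)\le1$ and $\kappa_k\le8n$, so we may take $A=32e^4n$ and $D=32\theta^2$. Since $H_0\le n^2$ and $1+\theta^2\le Ce^\theta$, we obtain \eqref{eq:main}.

If $\theta>n^{1/4}$, use the trivial choice $A=1$, $D=H_0$. Now $H_0\le\theta^8+\theta^3\le Ce^\theta$, and \eqref{eq:main} follows again.

For \eqref{eq:four}, take $k=\lfloor\sqrt n/\log n\rfloor$ and $\gamma=1/\log\log n$. Then $\lambda k\to0$ and $\kappa_k=(2+o(1))n$. This gives $A=(4+o(1))n$ and $D=O((\log\log n)^2)$. Moreover $\log(2+H_0)=(1+o(1))\log n$ and $T\le n(\log n)^{1-\delta+o(1)}$. The second term of \eqref{eq:assembled} is thus $o(n\log n)$.
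\end{proof}

\begin{remark}[Scale of the temperature]
Table~\ref{tab:scales} records the resulting windows for the usual distances. By Lemma~\ref{lem:weights}, $\KL(\mu\|\pi)\le\theta^2/8$, so Pinsker's inequality gives $\|\pi-\mu\|_{\TV}\le\theta/4$. In the window $\lambda\le cn^{-3}$ the target is therefore within $O(n^{-5/2})$ of uniform. The new window contains targets with $\|\pi-\mu\|_{\TV}\to1$, such as those of Theorem~\ref{thm:slow} with $\theta\to\infty$ slowly.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Energy & Order of $L_E$ & $O(n^2\log n)$ in \cite{BW} & $O(n\log n)$ in Theorem~\ref{thm:main}\\
\midrule
Kendall, footrule ($L^1$) & $n$ & $n^{-4}$ & $n^{-3/2}\sqrt{\log\log n}$\\[3pt]
Spearman ($L^2$) & $n^2$ & $n^{-5}$ & $n^{-5/2}\sqrt{\log\log n}$\\[3pt]
Hamming, Ulam, Cayley & $1$ & $n^{-3}$ & $n^{-1/2}\sqrt{\log\log n}$\\
\bottomrule
\end{tabular}
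\caption{Order of $\beta$ up to which each bound is proved for all shiftable directions.}
\label{tab:scales}
\end{table}

\paragraph{The stopping rules.}
NURS itself \cite[Algorithm~2]{BW} has a threshold $\varepsilon_0$ and a maximal depth $M$. Given $\eta$, it grows a window of exponents from $\{0\}$ by random doubling. A window $[a,b]$ meets the \emph{no-underrun condition} if
\[
\max\{w(\sigma\eta^a),w(\sigma\eta^b)\}\le\varepsilon_0\sum_{r=a}^bw(\sigma\eta^r).
\]
Doubling ends when the condition holds for the current window or for a dyadic subwindow of the proposed extension, or when the length reaches $2^M$. An exponent $r$ is then drawn from the window with probability proportional to $w(\sigma\eta^r)$. The resulting kernel $\widehat K$ is $\pi$-reversible \cite[Theorem~3.2]{BW}.

\begin{corollary}[NURS with stopping rules]\label{cor:nurs}
Run NURS with the directions of a shiftable kernel $K$. Let $s(\eta)$ be the number of points moved by $\eta$. Suppose that almost surely
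\[
\ord(\eta)\le2^M\qquad\text{and}\qquad\varepsilon_0\ord(\eta)\,e^{\lambda s(\eta)}\le1 .
\]
Then $\widehat K$ satisfies \eqref{eq:main}, with a larger absolute constant.
\end{corollary}

\begin{proof}
Weights on one orbit differ by a factor of at most $e^{\lambda s(\eta)}$. Hence no window shorter than $\ord(\eta)$ meets the no-underrun condition, and the final window has length at least $\ord(\eta)$. For some $j\ge1$, each orbit point then occurs $j$ or $j+1$ times in it. So $\widehat K\ge K/2$ entrywise, and $\widehat K=(K+R)/2$ for a $\pi$-reversible Markov kernel $R$.

By convexity, $\widehat K$ dissipates at least $\Delta(f)/2$ from a density $f$. Its norm on mean-zero functions is at most $1-1/(2T)$. The proof of \eqref{eq:main} applies with $2A$ and $2T$ in place of $A$ and $T$.
\end{proof}

\subsection{Weight Control on Cells}

The first part of the next lemma is Maurey's concentration inequality \cite{Maurey}. We include its short proof to fix the constant.

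\begin{lemma}[Change of reference measure]\label{lem:weights}
Let $\calC$ be a $B$-cell with $|B|=k$. If $V$ is $L$-Lipschitz for $\dC$, then
\begin{equation}\label{eq:mgf}
\log\mu_\calC\bigl[e^{t(V-\mu_\calC[V])}\bigr]\le kL^2t^2/8\qquad(t\in\mathbb R).
\end{equation}
Moreover, every probability measure $\nu$ on $\calC$ satisfies
\begin{equation}\label{eq:change}
\Bigl|\sqrt{\KL(\nu\|\pi_\calC)}-\sqrt{\KL(\nu\|\mu_\calC)}\Bigr|\le\lambda\sqrt{k/2}.
\end{equation}
\end{lemma}

\begin{proof}
Reveal the labels in $B$ one position at a time. Given the earlier labels, left multiplication by $(v\,v')$ matches the completions whose next label is $v$ with those whose next label is $v'$. Each increment of the Doob martingale of $V$ therefore lies, conditionally, in an interval of length $L$. Hoeffding's lemma gives \eqref{eq:mgf}.

Now let $V=\beta(E-\mu_\calC[E])$ and $u=\lambda\sqrt{k/8}$. Write $x=\sqrt{\KL(\nu\|\mu_\calC)}$ and $y=\sqrt{\KL(\nu\|\pi_\calC)}$. Then
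\[
y^2=x^2+\nu[V]+\log\mu_\calC[e^{-V}],\qquad 0\le\log\mu_\calC[e^{-V}]\le u^2 .
\]
By \eqref{eq:DV} and \eqref{eq:mgf}, $|\nu[V]|\le\inf_{t>0}(x^2+u^2t^2)/t=2ux$. Thus $x^2-2ux\le y^2\le(x+u)^2$, which implies $|x-y|\le2u$.
\end{proof}

\subsection{Entropy Dissipation along Shiftable Orbits}

The following comparison is the main step. Its constant does not depend on the length of the orbits or on how far they move.

\begin{theorem}[Comparison with block updates]\label{thm:compare}
For every shiftable kernel, every $2\le k\le n$ and every density $f$,
\[
\calH_k(f\pi\|\pi)\le2(k-1)\,e^{4\lambda(k-1)}\,\Delta(f).
\]
\end{theorem}

At $\beta=0$, the case $k=n$ says that every shiftable kernel contracts relative entropy by the factor $1-1/(2(n-1))$.

We may assume $f>0$, by continuity. For a $B$-cell $\calC$, write $\avg_v$ for the average over the $|B|$ labels that its elements place in $B$. For $i\in B$ and such a label $v$, the set $\calC_{i,v}=\{x\in\calC:x(i)=v\}$ is a $(B\setminus\{i\})$-cell. With $B$ a uniform $k$-set and $I$ uniform in $B$, define
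\[
e_k(f)=\EE_{B,I}\sum_\calC\pi(\calC)\avg_v\varphi\bigl(\mu_{\calC_{I,v}}[f],\,\mu_\calC[f]\bigr).
\]
This measures the entropy carried by a single position of the block.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $U_k=\EE_B\sum_\calC\pi(\calC)\Ent_{\mu_\calC}f$, with $B$ a uniform $k$-set. Then $U_1=0$. For $i\in B$, the chain rule reads
\[
\Ent_{\mu_\calC}f=\avg_v\varphi\bigl(\mu_{\calC_{i,v}}[f],\mu_\calC[f]\bigr)+\avg_v\Ent_{\mu_{\calC_{i,v}}}f .
\]
Left multiplication by $(v\,v')$ maps $\calC_{i,v}$ onto $\calC_{i,v'}$. So $\pi(\calC)/k\le e^\lambda\pi(\calC_{i,v})$, and hence
\[
U_k\le e_k(f)+e^\lambda U_{k-1}.
\]
Iterating and applying Lemma~\ref{lem:oneposition} below gives
\[
U_k\le\sum_{j=2}^ke^{\lambda(k-j)}\,2e^{3\lambda(j-1)}\Delta(f)\le2(k-1)e^{3\lambda(k-1)}\Delta(f).
\]
Finally $\pi_\calC\le e^{\lambda(k-1)}\mu_\calC$. By \eqref{eq:entmin} and \eqref{eq:Hk}, this implies $\calH_k(f\pi\|\pi)\le e^{\lambda(k-1)}U_k$.
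\end{proof}

\begin{lemma}[Entropy at one position]\label{lem:oneposition}
For $2\le k\le n$ and every density $f>0$, we have $e_k(f)\le2e^{3\lambda(k-1)}\Delta(f)$.
\end{lemma}

\begin{proof}
\textbf{A stationary transition with an auxiliary block.}
Let $(I,J)$ be a uniform ordered pair of distinct positions. Put $\tau=\tau_{IJ}$ and draw $\eta=\tau h\sim q_{IJ}$. Draw $X\sim\pi$ independently, and then draw $Y\sim P_\eta(X,\cdot)$. By \eqref{eq:split} there is a unique representation
\[
Y=X\rho\,\tau^b,\qquad\rho\in\langle h\rangle,\quad b\in\{0,1\},
\]
and $\rho$ fixes $I$ and $J$. Let $g=Kf$. Reversibility gives $\EE[f(X)\mid Y]=g(Y)$, whence
\begin{equation}\label{eq:drop}
\Delta(f)=\EE\,\varphi\bigl(f(X),g(Y)\bigr).
\end{equation}

Given all these variables, draw $B$ uniformly among the $k$-sets containing $I$ and $J$. Put
\[
B'=\rho^{-1}(B),\qquad\calC=X\Gamma_B,\qquad\calC'=Y\Gamma_{B'} .
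\]
Since $\rho^{-1}\Gamma_B\rho=\Gamma_{B'}$ and $\tau\in\Gamma_{B'}$, we have $\calC'=\calC\rho=\calC\rho\tau$. Two distributional facts will be used.
\begin{enumerate}
\item[(a)] The pair $(B,I)$ is independent of $X$, the set $B$ is a uniform $k$-set, and $I$ is uniform in $B$.
\item[(b)] Given $(Y,B')$, the pair $(I,J)$ is uniform among ordered pairs of distinct elements of $B'$.
\end{enumerate}
Fact (a) holds by construction. For (b), each $P_\eta$ preserves $\pi$, so $Y$ is independent of $(I,J)$. Also $\rho$ fixes $I$ and $J$. Hence, given $(I,J,\eta,X,Y)$, the set $B'$ is again uniform among the $k$-sets containing $I$ and $J$. It follows that $(B',I,J)$ is independent of $Y$ and has the law of $(B,I,J)$.

\smallskip
\textbf{Averaging over the cell.}
Let $\mathcal F$ be generated by $(I,J,\eta,\rho,B,\calC)$. The conditional law of $(X,b)$ given $\mathcal F$ is supported on $\calC\times\{0,1\}$, with masses proportional to
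\[
\frac{w(x)\,w(x\rho\tau^b)}{W_\eta(x)} .
\]
Each of the three factors varies over $\calC\times\{0,1\}$ by a ratio of at most $e^{\lambda(k-1)}$. For the numerator this holds because $x\in\calC$ and $x\rho\tau^b\in\calC'$. For the denominator it holds because $\dC(x\zeta,x'\zeta)=\dC(x,x')\le k-1$ for $x,x'\in\calC$ and every $\zeta$. The conditional law is therefore at least $e^{-3\lambda(k-1)}$ times the uniform law.

The cells $\calC$ and $\calC'$ place the same $k$ labels in their blocks. For such a label $v$ and for $i\in B'$, put
\[
a(v)=\mu_{\calC_{I,v}}[f],\qquad g_i(v)=\mu_{\calC'_{i,v}}[g],\qquad z=\mu_{\calC'}[g].
\]
Right multiplication by $\rho$ maps $\calC_{I,v}$ onto $\calC'_{I,v}$, and right multiplication by $\rho\tau$ maps it onto $\calC'_{J,v}$. Since $\varphi$ is nonnegative and jointly convex,
\begin{equation}\label{eq:fiber}
\EE\bigl[\varphi(f(X),g(Y))\mid\mathcal F\bigr]\ge\tfrac12e^{-3\lambda(k-1)}\avg_v\Bigl[\varphi\bigl(a(v),g_I(v)\bigr)+\varphi\bigl(a(v),g_J(v)\bigr)\Bigr].
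\end{equation}

\smallskip
\textbf{Averaging over the pair.}
For positive numbers $a,p,q,z$, direct expansion gives
\[
\varphi(a,z)+\varphi(a,pq/z)=\varphi(a,p)+\varphi(a,q)+\frac{(p-z)(q-z)}{z}.
\]
Drop the nonnegative term $\varphi(a,pq/z)$. Since $\avg_va(v)=\mu_\calC[f]$, formula \eqref{eq:entmin} then gives
\begin{equation}\label{eq:three}
\avg_v\varphi\bigl(a(v),\mu_\calC[f]\bigr)\le\avg_v\varphi\bigl(a(v),z\bigr)
\le\avg_v\Bigl[\varphi\bigl(a(v),g_I(v)\bigr)+\varphi\bigl(a(v),g_J(v)\bigr)\Bigr]+R,
\end{equation}
where
\[
R=\frac1z\avg_v\bigl(g_I(v)-z\bigr)\bigl(g_J(v)-z\bigr).
\]
The array $(g_i(v))$ and the number $z$ are functions of $(Y,B')$. For fixed $v$, the sets $\calC'_{i,v}$ with $i\in B'$ partition $\calC'$ into parts of equal size. Thus $\sum_{i\in B'}(g_i(v)-z)=0$, and (b) yields
\[
\EE[R\mid Y,B']=-\frac1{k(k-1)z}\avg_v\sum_{i\in B'}\bigl(g_i(v)-z\bigr)^2\le0 .
\]
By (a), the left side of \eqref{eq:three} has expectation $e_k(f)$. By \eqref{eq:drop} and \eqref{eq:fiber}, the right side has expectation at most $2e^{3\lambda(k-1)}\Delta(f)$.
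\end{proof}

We now pass from blocks to the whole permutation. The useful block sizes are powers of $n$ below $1/\lambda$. For these, both $\kappa_k/n$ and $e^{4\lambda(k-1)}$ stay bounded.

\begin{theorem}[Defective entropy contraction]\label{thm:defective}
For every shiftable kernel, every $2\le k\le n$, every $\gamma>0$ and every density $f$,
\[
\Ent_\pi f\le2(1+\gamma)\,\kappa_k\,e^{4\lambda(k-1)}\,\Delta(f)+2(1+\gamma^{-1})\,\kappa_k\lambda^2 .
\]
\end{theorem}

\begin{proof}
Let $\nu=f\pi$. Applying \eqref{eq:change} in every cell and using Minkowski's inequality gives
\[
\sqrt{\calH_k(\nu\|\mu)}\le\sqrt{\calH_k(\nu\|\pi)}+\lambda\sqrt{k/2}.
\]
Combine this with \eqref{eq:change} on $S_n$, Theorems~\ref{thm:BC} and~\ref{thm:compare}, and the bound $n\le\kappa_k$ from \eqref{eq:kappa}:
\begin{align*}
\sqrt{\Ent_\pi f}
&\le\lambda\sqrt{n/2}+\sqrt{\kappa_k/k}\,\Bigl(\sqrt{\calH_k(\nu\|\pi)}+\lambda\sqrt{k/2}\Bigr)\\
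&\le\sqrt{2\kappa_k}\,\Bigl(e^{2\lambda(k-1)}\sqrt{\Delta(f)}+\lambda\Bigr).
\end{align*}
Now square, using $(x+y)^2\le(1+\gamma)x^2+(1+\gamma^{-1})y^2$.
\end{proof}

\subsection{Spectral Gap}

\begin{theorem}[Relaxation time]\label{thm:gap}
Every shiftable kernel satisfies $\trel\le8n\,e^{\theta^2+7\theta}$.
\end{theorem}

\begin{proof}
For $\zeta\in S_n$ let $\calT_\zeta(F)=\sum_\sigma\pi(\sigma)(F(\sigma)-F(\sigma\zeta))^2$. Let $\calT(F)$ be the average of $\calT_\tau(F)$ over transpositions $\tau$.

\smallskip
\textbf{Reduction to transpositions.}
For $\eta\in\Omega_{ij}$, \eqref{eq:split} shows that $P_\eta\le P_{\tau_{ij}}$ as orthogonal projections. If $w,w'$ are the weights on a two-point orbit, then $ww'/(w+w')^2\ge e^{-\lambda}/4$. Hence
\begin{equation}\label{eq:dirichlet}
\calE_K(F)\ge\tfrac14e^{-\lambda}\,\calT(F).
\end{equation}
For transpositions $\tau,\tau'$, the bound \eqref{eq:ratio} gives $\calT_{\tau\tau'}\le2\calT_\tau+2e^\lambda\calT_{\tau'}$. A uniform $3$-cycle is a product of two transpositions, each of which is marginally uniform. Consequently
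\begin{equation}\label{eq:cycles}
\EE\,\calT_\zeta(F)\le4e^\lambda\,\calT(F)
\end{equation}
whenever $\zeta$ is the identity, a uniform transposition or a uniform $3$-cycle.

\smallskip
\textbf{Product coordinates.}
With the convention $(k\,k)=\id$, the Fisher--Yates map
\[
\Phi(x)=(1\,x_1)(2\,x_2)\cdots(n\,x_n),\qquad x\in\mathcal X=[1]\times[2]\times\dots\times[n],
\]
is a bijection onto $S_n$. If $x$ and $x'$ agree outside coordinate $k$, then $\Phi(x)^{-1}\Phi(x')$ is conjugate to $(k\,x_k)(k\,x'_k)$. It is thus the identity, a transposition or a $3$-cycle.

Fix $a,b\in S_n$ and write $\sigma_x=a\Phi(x)b$. The function $x\mapsto\beta E(\sigma_x)$ changes by at most $2\lambda$ when one coordinate changes. In particular, under $\pi$ the conditional probabilities of $x_k$ given the other coordinates are at most $e^{2\lambda}/k$. Lemma~\ref{lem:product} below gives
\[
\Var_\pi F\le e^{\theta^2+3.5\theta}\,\frac{e^{2\lambda}}2\sum_{k=1}^n\sum_{x\in\mathcal X}\pi(\sigma_x)\avg_{x'}\bigl(F(\sigma_x)-F(\sigma_{x'})\bigr)^2,
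\]
where $x'$ ranges over the $k$ points that agree with $x$ outside coordinate $k$.

Now average over independent uniform $a$ and $b$. For fixed $x,x'$ we have $\sigma_{x'}=\sigma_x\zeta$ with $\zeta=b^{-1}\Phi(x)^{-1}\Phi(x')b$. The permutation $\sigma_x$ is uniform and independent of $\zeta$, and $\zeta$ is uniform in its conjugacy class. Each summand therefore has mean $\EE\,\calT_\zeta(F)/n!$. Since $|\mathcal X|=n!$, inequalities \eqref{eq:cycles} and \eqref{eq:dirichlet} give
\[
\Var_\pi F\le2n\,e^{\theta^2+3.5\theta+3\lambda}\,\calT(F)\le8n\,e^{\theta^2+3.5\theta+4\lambda}\,\calE_K(F).
\]
Finally $4\lambda\le3\theta$, because $n\ge2$.
\end{proof}

The remaining lemma uses the bisection method familiar from spin systems \cite{Martinelli}.

\begin{lemma}[Variance on a product space]\label{lem:product}
Let $p\propto e^{-U}$ be a probability measure on a product of $n$ finite sets. Suppose that $U$ changes by at most $2\lambda$ when one coordinate changes. Then
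\[
\Var_pF\le\exp\bigl(n\lambda^2+3.5\lambda\sqrt n\bigr)\sum_{k=1}^np[\Var_kF],
\]
where $\Var_k$ is the conditional variance given all coordinates except the $k$-th.
\end{lemma}

\begin{proof}
First consider $2s$ coordinates, split into halves $x$ and $y$ of size $s$. We claim that
\begin{equation}\label{eq:twoblock}
\omega_s\Var_pF\le p[\Var(F\mid x)]+p[\Var(F\mid y)],\qquad\omega_s=\exp\bigl(-s\lambda^2/2-\lambda\sqrt s\bigr).
\end{equation}
Let $m$ be the uniform law of $y$. Given $x$ and $x'$, let $V$ and $V'$ be the $m$-centered versions of $U(x,\cdot)$ and $U(x',\cdot)$. Hoeffding's lemma, applied to the Doob martingale, gives $\log m[e^{tV}]\le s\lambda^2t^2/2$. In particular $m[V^2]\le s\lambda^2$, and the density of $p(\cdot\mid x)$ with respect to $m$ is at least $e^{-V-s\lambda^2/2}$. The same statements hold for $V'$ and $x'$. By Jensen's inequality,
\[
1-\|p(\cdot\mid x)-p(\cdot\mid x')\|_{\TV}\ge\exp\bigl(-s\lambda^2/2-m[\max(V,V')]\bigr)\ge\omega_s,
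\]
because $m[\max(V,V')]=\frac12m[|V-V'|]\le\lambda\sqrt s$. This remains true with the halves exchanged.

Let $P$ and $P'$ be the conditional expectations given $x$ and given $y$, acting on mean-zero functions. Each multiplies the oscillation of a function of the other half by at most $1-\omega_s$. An eigenfunction of $PP'P$ with nonzero eigenvalue is a nonconstant function of $x$, so its eigenvalue is at most $(1-\omega_s)^2$. Thus $\|PP'\|\le1-\omega_s$. For mean-zero $F$ and $Q=\|PF\|^2+\|P'F\|^2$, it follows that
\[
Q=\langle F,PF+P'F\rangle\le\|F\|\sqrt{(2-\omega_s)Q}.
\]
Hence $2\|F\|^2-Q\ge\omega_s\|F\|^2$, which is \eqref{eq:twoblock}.

In general, add one-point factors until the number of coordinates is a power of two, $2^j<2n$. The hypothesis on $U$ is preserved by conditioning, so \eqref{eq:twoblock} can be iterated. The resulting constant is the product of $\omega_s^{-1}$ over $s=1,2,4,\dots,2^{j-1}$. For these values $\sum s/2\le n$ and $\sum\sqrt s\le\sqrt n/(1-2^{-1/2})\le3.5\sqrt n$.
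\end{proof}

\subsection{From Entropy and Variance to Total Variation}

\begin{lemma}\label{lem:assembly}
Let $Q$ be a $\pi$-reversible Markov kernel, and let $A,T\ge1$ and $D\ge0$. Suppose that, for all densities $f$ and all functions $F$,
\[
\Ent_\pi f\le A(\Ent_\pi f-\Ent_\pi Qf)+D,\qquad\Var_\pi(QF)\le e^{-2/T}\Var_\pi F .
\]
Then, for $\varepsilon\in(0,1)$, the chain started from a density $f$ is within total variation $\varepsilon$ of $\pi$ after at most
\[
A\log(2+\Ent_\pi f)+C\bigl(A+(D+1)T\bigr)\log(2/\varepsilon)
\]
steps.
\end{lemma}

\begin{proof}
The first hypothesis says $\Ent_\pi Qf-D\le(1-1/A)(\Ent_\pi f-D)$. Therefore
\begin{equation}\label{eq:decay}
\Ent_\pi Q^tf\le D+e^{-t/A}\Ent_\pi f .
\end{equation}
Call a density \emph{moderate} if its entropy is at most $H:=2D+2$. Every density $f$ becomes moderate within $\lceil A\log(2+\Ent_\pi f)\rceil$ steps.

If $a$ is moderate, then $\pi[a\log^+a]\le H+1$. So the part of $a$ on $\{a>e^{8(H+1)}\}$ has mass at most $1/8$, and the remaining part has variance at most $e^{8(H+1)}$. For $s=\lceil(4H+6)T\rceil$ this gives
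\[
\|Q^sa-1\|_{L^1(\pi)}\le\tfrac14+e^{4(H+1)-s/T}\le\tfrac12 .
\]
Let $a$ and $b$ be moderate, and put $a'=Q^sa$ and $b'=Q^sb$. Then $r:=\pi[(a'-b')_+]\le1/2$. The densities
\[
a''=2(a'-b')_++1-2r,\qquad b''=2(b'-a')_++1-2r
\]
satisfy $a'-b'=(a''-b'')/2$. Since $a''\le2a'+1$, convexity gives
\[
\Ent_\pi a''\le\pi[(2a'+1)\log(2a'+1)]\le3\log3+2\Ent_\pi a'\le2H+4,
\]
and likewise for $b''$. By \eqref{eq:decay}, both are moderate after $\lceil2A\rceil$ further steps.

Thus $Q^{s+\lceil2A\rceil}$ maps a difference of two moderate densities to one half of another such difference. Start with $b=1$ and repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times.
\end{proof}

\section{Sharpness of the Mixing Bound}\label{sec:sharp}

Both terms in \eqref{eq:main} are needed.

\begin{corollary}[Worst-case mixing time]\label{cor:worst}
The two-sided estimate \eqref{eq:worst} holds for all $n\ge2$ and $0\le\theta\le\sqrt n$.
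\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and $8\theta\le\theta^2+16$. Theorem~\ref{thm:cutoff} at $\beta=0$, together with $t^*\ge1$, gives $t^*\ge cn\log n$. Theorem~\ref{thm:slow} gives $t^*\ge cne^{c\theta^2}$ for $\theta\ge480$. For smaller $\theta$, the term $ne^{c\theta^2}$ is $O(n\log n)$.
\end{proof}

\subsection{A Slowly Mixing Mallows Model}

The example has a flat energy except on a well that carries most of the target mass but is rarely found by an orbit.

\begin{theorem}[Lower bounds]\label{thm:slow}
Let $480\le\theta\le\sqrt n$ and $\beta=\theta/\sqrt n$. There is a right-invariant metric $d$ on $S_n$ such that $E=d(\cdot,\id)$ satisfies \eqref{eq:lip} with $L_E=1$ and the following hold.
\begin{enumerate}
\item[(i)] The Barker chain has $\tmix(1/4)\ge c\,n\,e^{c\theta^2}$.
\item[(ii)] Every shiftable kernel has $\EE[\ord(\eta)]\cdot\tmix(1/4)\ge c\,e^{c\theta^2}$.
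\end{enumerate}
\end{theorem}

Part (ii) shows that longer orbits cannot enlarge the polynomial window once each weight evaluation is counted.

\begin{proof}
\textbf{The metric.}
Let $r=\lfloor n/2\rfloor$ and $\Lambda=[r]$, and put $N(\sigma)=|\sigma(\Lambda)\setminus\Lambda|=\frac12|\sigma(\Lambda)\triangle\Lambda|$. This function is subadditive, invariant under inversion, and at most $1$ on transpositions. Its mean under $\mu$ is $\bar N=r(n-r)/n\ge(n-1)/4$. Set
\[
u=\frac{\theta\sqrt n}{120},\qquad\ell=\bar N-u,\qquad
E(\sigma)=\max\bigl\{\min(N(\sigma),\ell),\,\mathbf 1_{\{\sigma\ne\id\}}\bigr\}.
\]
Here $4\sqrt n\le u\le n/120$ and $\ell\ge1$. The function $E$ is also subadditive and invariant under inversion. It vanishes only at $\id$ and equals $1$ on transpositions. Hence $d(\sigma,\sigma')=E(\sigma\sigma'^{-1})$ is a right-invariant metric, and $L_E=1$. By \eqref{eq:mgf},
\begin{equation}\label{eq:tail}
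\mu(N\le\bar N-x)\le e^{-2x^2/n}\qquad(x\ge0).
\end{equation}

\smallskip
\textbf{The mass of the well.}
Under $\mu$, condition on the unordered pairs $\{\sigma(i),\sigma(r+i)\}$ for $i\le r$. Let $G$ be the number of pairs with exactly one label in $\Lambda$. Then $N$ minus its conditional mean is a sum of $G$ independent fair signs divided by two. Also $\mu[G]=2r^2(n-r)/(n(n-1))\ge n/6$. Since $\log\cosh(\beta/2)\ge\beta^2/10$ for $\beta\le1$, Jensen's inequality gives
\[
\log\mu\bigl[e^{-\beta(N-\bar N)}\bigr]\ge\mu[G]\log\cosh(\beta/2)\ge\theta^2/60 .
\]
Let $Z=\mu[e^{\beta(\ell-E)}]$. Using $E\le N+1$ and $\beta u=\theta^2/120$, we get $Z\ge e^{\theta^2/120-1}\ge2$. On $\{N\ge\ell\}$ we have $\pi=\mu/Z$, so $\pi(N<\ell)\ge1-1/Z\ge1/2$. By \eqref{eq:tail}, $\pi(N\ge\ell+u/2)\ge1/(2Z)$. Consequently, any $F$ equal to $1$ on $\{N<\ell\}$ and to $0$ on $\{N\ge\ell+u/2\}$ satisfies
\begin{equation}\label{eq:varlow}
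\Var_\pi F\ge\frac1{4Z}.
\end{equation}

\smallskip
\textbf{Test functions.}
For (i), take $F=\min\{1,\max\{0,1-2(N-\ell)/u\}\}$. A Barker step changes $N$ by at most one. By reversibility,
\[
\calE_K(F)=\sum_{\sigma,\sigma':\,N(\sigma')=N(\sigma)-1}\pi(\sigma)K(\sigma,\sigma')\bigl(F(\sigma')-F(\sigma)\bigr)^2 .
\]
A nonzero term has $\ell<N(\sigma)<\ell+u/2+1\le\bar N-u/4$. Hence \eqref{eq:tail} gives $\calE_K(F)\le4u^{-2}Z^{-1}e^{-u^2/(8n)}$. With \eqref{eq:varlow} and $u^2\ge16n$, we obtain $\trel\ge ne^{u^2/(8n)}$.

For (ii), take $F=\mathbf 1_{\{N<\ell\}}$. If $\sigma\sim\mu$, then $\sigma\zeta\sim\mu$ for each $\zeta\in\langle\eta\rangle$. A union bound over the orbit gives
\[
\calE_K(F)=\frac1Z\sum_{\sigma:\,N(\sigma)\ge\ell}\mu(\sigma)K(\sigma,\{N<\ell\})\le\frac{\EE[\ord(\eta)]}Z\,e^{-2u^2/n}.
\]
Thus $\trel\ge e^{2u^2/n}/(4\,\EE[\ord(\eta)])$.

Finally, $\tmix(1/4)\ge(\trel-1)\log2$ for reversible, irreducible, aperiodic chains \cite[Theorem~12.5]{LP}. As also $\tmix(1/4)\ge1$, we have $\tmix(1/4)\ge\trel/3$. Both claims follow, since $u^2/n=\theta^2/120^2$.
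\end{proof}

\subsection{Cutoff for Barker Transpositions}

\begin{theorem}[Cutoff]\label{thm:cutoff}
Fix $\delta,\varepsilon\in(0,1)$. Uniformly over targets satisfying \eqref{eq:lip} with $\theta^2\le(1-\delta)\log\log n$, the Barker chain has
\[
\tmix(\varepsilon)=(1+o(1))\,n\log n .
\]
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
Let $1=\xi_0,\xi_1,\dots,\xi_{n!-1}$ be the eigenvalues of the shuffle that swaps two independent uniform positions. For $n\ge10$, the continuous-time $L^2$ estimate of Saloff-Coste and Z\'u\~niga \cite[Proposition~4.6]{SZ}, in the spectral form recorded in \cite[(2.2)]{Mironov}, gives
\[
\sum_{j\ge1}\exp\bigl(-n(\log n+2)(1-\xi_j)\bigr)\le1 .
\]
The Barker kernel $K_0$ at $\beta=0$ has eigenvalues $1-\frac n{2(n-1)}(1-\xi_j)\in[0,e^{-(1-\xi_j)/2}]$. Fix $\sigma$, and put
\[
t_0=\lceil n(\log n+2)\rceil,\qquad p=K_0^{t_0}(\sigma,\cdot),\qquad\nu=K^{t_0}(\sigma,\cdot).
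\]
Since $K_0$ is a symmetric random walk on a group, $p[dp/d\mu]=\operatorname{tr}K_0^{2t_0}\le2$.

Both chains propose a uniform transposition. The chain $K_0$ accepts it with probability $1/2$. The chain $K$ accepts it with a probability $\alpha$ satisfying $|2\alpha-1|\le\tanh(\lambda/2)\le\lambda/2$. The relative entropy of the second coin with respect to the first is at most $(2\alpha-1)^2$. The chain rule and data processing therefore give $\KL(\nu\|p)\le t_0\lambda^2/4$. By \eqref{eq:DV},
\[
\KL(\nu\|\mu)=\KL(\nu\|p)+\nu\Bigl[\log\frac{dp}{d\mu}\Bigr]\le2\KL(\nu\|p)+\log2=O(1+\theta^2\log n).
\]
Then \eqref{eq:change} gives $\KL(\nu\|\pi)=O(\log^2n)$. Apply Lemma~\ref{lem:assembly} from $\nu$, with $A=32e^4n$, $D=32\theta^2$ and $T\le n(\log n)^{1-\delta+o(1)}$ as in the proof of Theorem~\ref{thm:main}. It shows that $o(n\log n)$ further steps suffice.

\smallskip
\textbf{Lower bound.}
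We adapt the coupon-collector argument of \cite{DS}. Every acceptance probability is at most $\alpha_*=(1+e^{-\lambda})^{-1}=1/2+o(1)$. Implement the acceptance decisions with independent uniform variables, and call a step \emph{active} if its variable is at most $\alpha_*$. A position that occurs in no active proposal keeps its initial label.

Fix $\gamma\in(0,1)$ and let $t=\lfloor(1-\gamma)n\log n\rfloor$. A given position avoids all active proposals up to time $t$ with probability $p_1=(1-2\alpha_*/n)^t=n^{\gamma-1+o(1)}$. Two given positions both do so with probability
\[
\Bigl(1-\frac{4\alpha_*}n+\frac{2\alpha_*}{n(n-1)}\Bigr)^t=(1+o(1))\,p_1^2 .
\]
Let $\mathcal A$ be the set of permutations that agree with the initial state in at least $n^{\gamma/2}$ positions. By Chebyshev's inequality, the chain is in $\mathcal A$ at time $t$ with probability $1-o(1)$. By Markov's inequality, $\mu(\mathcal A)\le n^{-\gamma/2}$. Also \eqref{eq:mgf} gives $\mu[(d\pi/d\mu)^2]\le e^{\theta^2/2}$. Hence $\pi(\mathcal A)\le e^{\theta^2/4}n^{-\gamma/4}\to0$ by Cauchy--Schwarz, and the distance at time $t$ tends to one.
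\end{proof}

\section{Beyond Lipschitz Energies}\label{sec:beyond}

Estimate \eqref{eq:worst} describes the worst case over Lipschitz energies and shiftable directions. It leaves three questions open.

\medskip
\textbf{Constants.}
The best leading constant in \eqref{eq:four} lies between $1$ and $4$. It equals $1$ if the Barker chain is asymptotically the slowest shiftable kernel, which we have not proved. We have also not matched the coefficients of $\theta^2$ on the two sides of \eqref{eq:worst}.

\medskip
\textbf{Particular distances and directions.}
The standard distances have more structure than \eqref{eq:lip}, and their windows may be wider than those of Table~\ref{tab:scales}. Theorem~\ref{thm:compare} holds at every temperature, so a block factorization for a specific target transfers to all shiftable kernels, with the stated loss. Particular direction laws may also mix much faster than $n\log n$.

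\medskip
\textbf{Short windows.}
Corollary~\ref{cor:nurs} requires the window to cover a full orbit. For shorter windows the product structure \eqref{eq:split} is no longer available to Lemma~\ref{lem:oneposition}, and our argument gives no bound.

\begin{thebibliography}{99}
\bibitem{AS} S.~Aida and I.~Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J. Funct. Anal.} 126 (1994).
\bibitem{BCLO} N.~Bou-Rabee, B.~Carpenter, S.~Liu and S.~Oberd\"orster. The No-Underrun Sampler: a locally-adaptive, gradient-free MCMC method. Preprint, 2025.
\bibitem{BW} N.~Bou-Rabee and Z.~Wang. From continuous to discrete: a No-U-Turn sampler for permutations. arXiv:2601.07045, 2026.
\bibitem{BC} A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60 (2024). arXiv:2109.06009.
\bibitem{CCGP} P.~Caputo, Z.~Chen, Y.~Gu and Y.~Polyanskiy. Entropy contractions in Markov chains: half-step, full-step and continuous-time. arXiv:2409.07689, 2024.
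\bibitem{DH} P.~Diaconis and P.~Hanlon. Eigen-analysis for some examples of the Metropolis algorithm. \emph{Contemp. Math.} 138 (1992).
\bibitem{DR} P.~Diaconis and A.~Ram. Analysis of systematic scan Metropolis algorithms using Iwahori--Hecke algebra techniques. \emph{Michigan Math. J.} 48 (2000).
\bibitem{DS} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57 (1981).
\bibitem{GQ} F.~Gao and J.~Quastel. Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. \emph{Ann. Appl. Probab.} 13 (2003).
\bibitem{Goel} S.~Goel. Modified logarithmic Sobolev inequalities for some models of random walk. \emph{Stochastic Process. Appl.} 114 (2004).
\bibitem{HG} M.~D. Hoffman and A.~Gelman. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.} 15 (2014).
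\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46 (1987).
\bibitem{Jiang} Y.~Jiang. Mixing time of Metropolis chain based on random transposition walk converging to multivariate Ewens distribution. \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.
\bibitem{Martinelli} F.~Martinelli. Lectures on Glauber dynamics for discrete spin models. \emph{Lecture Notes in Math.} 1717, Springer, 1999.
\bibitem{Maurey} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288 (1979).
\bibitem{Mironov} I.~Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959, 2026.
\bibitem{Morris} B.~Morris. Improved mixing time bounds for the Thorp shuffle and $L$-reversal chain. \emph{Ann. Probab.} 37 (2009).
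\bibitem{NT} G.~Najmias and P.~Tetali. Mixing time of a random transpositions chain on Dyck paths. arXiv:2612.13484, 2026.
\bibitem{SZ} L.~Saloff-Coste and J.~Z\'u\~niga. Refined estimates for some basic random walks on the symmetric and alternating groups. \emph{ALEA} 4 (2008). arXiv:0809.0688.
\bibitem{Zhong} C.~Zhong. Mallows permutation models with $L^1$ and $L^2$ distances I: hit and run algorithms and mixing times. arXiv:2112.13456, 2021.
\end{thebibliography}

\end{document}
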